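# A Short Proof of the Effectiveness of Greedy Algorithms in Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Bayesian bandit problem with $k$ arms and horizon $T$. Bayati, Hamidi, Johari, and Khosravi proved that a subsampled greedy algorithm is optimal up to logarithmic factors for Bernoulli rewards, and has sublinear regret for subgaussian rewards. We derive their three regret bounds, with the stated constants, from two elementary inequalities. The first holds on every sample path: apart from one pull per arm, the greedy algorithm earns on average at least the minimum running mean of any arm. The second is the maximal ergodic inequality, whose short proof we include. No ruin theory is needed, and the number of pulls of an arm is never estimated. The argument also improves the results. It gives regret $O(k+T/k)$ for all rewards in $[0,1]$, and $\tilde O(k+T/\sqrt k)$ for all subgaussian rewards, without the "upward-looking" hypothesis.

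*Key words:* greedy algorithms, many-armed bandits, maximal ergodic inequality

## 1. Introduction

This paper concerns the stochastic multi-armed bandit problem in which the means of $k$ arms are drawn independently from a prior on $[0,1]$, and a decision-maker has $T$ pulls. The greedy algorithm (Greedy) samples every arm once and afterwards always chooses an arm with the best empirical mean. With few arms it can settle on a poor one and lose a constant fraction of the attainable reward. Bayati et al. (2020) showed that a large supply of arms removes this defect, provided the prior gives mass of order $\epsilon$ to $[1-\epsilon,1]$. Their main result consists of the three bounds in the middle column of Table 1.

**Table 1.** Upper bounds on the Bayesian regret of Greedy.

| Rewards | Bayati et al. (2020, §4) | This paper |
|---|---|---|
| Bernoulli | $\tilde O(k+T/k)$ | $O(k+T/k)$, for any rewards in $[0,1]$ |
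| Subgaussian | $\tilde O(k+T/k^{1/3})$ | $\tilde O(k+T/k^{1/2})$ |
| Subgaussian and upward-looking | $\tilde O(k+T/k^{1/2})$ | contained in the previous row |

The original proof fixes a threshold and considers the event that some nearly optimal arm keeps its running mean above it. It bounds the probability of this event with Lundberg's inequality, in a separate argument for each reward class. It then bounds the expected number of pulls of each inferior arm by concentration, sums these bounds over a partition of the prior, and tunes the threshold.

We count rewards instead of pulls. Call the smallest running mean of an arm its *floor*, and let $L$ be the highest floor. Greedy never returns to an arm whose empirical mean is below $L$. So the rewards of each arm, except its last one, average at least $L$, whatever its true mean is. For rewards in $[0,1]$, the regret is therefore at most $k+T\,\mathbb E[1-L]$. The maximal ergodic inequality shows that each floor exceeds $1-x$ with probability $\Omega(x)$, which gives $\mathbb E[1-L]=O(1/k)$. This is the entire argument for Bernoulli rewards. Subgaussian rewards require in addition only a symmetry argument and the usual bound on subgaussian maxima.

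We state the model in §2. In §3 we record the lower bound against which optimality is measured. The main results are in §4, and §5 treats more general priors. All proofs are in the appendices, and none relies on a result from the bandit literature.

### 1.1. Related Work

The closest work is Bayati et al. (2020). We take from it the insight that one arm with a persistently high running mean protects Greedy, and the device of measuring regret against the value $1$. Jedor et al. (2021) develop a frequentist version of that analysis, which gives regret $\tilde O(T^{4/5})$ after subsampling in the present setting. Overman and Bayati (2026) adapt the same strategy to annealed softmax policies with Bernoulli rewards. Zhou et al. (2026) study regularized and pure greedy policies with a fixed number of Bernoulli arms. They also work with the minimum of each arm's score, which they analyze through boundary crossing and Lundberg-type estimates. Running minima of indices go back much further in the theory of the Gittins index; see, e.g., Weber (1992).

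For infinitely many arms, regret of order $\sqrt T$ was already known to be attainable by policies designed for that purpose. See Berry et al. (1997) and Bonald and Proutière (2013) for Bernoulli rewards, and Wang et al. (2009) and Chan and Hu (2018) for more general rewards. Berry et al. consider, among others, rules that abandon an arm when its observed failure rate passes a fixed level. Our Lemma 4.1 can be read as saying that Greedy respects such a level, a random one, without being told it.

Our probabilistic tools are classical. Lemma 4.2 is the maximal ergodic inequality, and the proof we give is that of Garsia (1965). Lemma C.1 is a routine variant of the standard subgaussian maximal inequality (Boucheron et al. 2013, §2.5). The extra arm in Appendix B.4 is the familiar leave-one-out device. Our contribution is the reward accounting of Lemma 4.1 and its combination with these tools, which we have not seen in earlier analyses of Greedy.

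## 2. Problem Setting and Notation

We use the model of Bayati et al. (2020). Write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. The notation $\tilde O$ hides logarithmic factors.

**Arms.** The means $\mu_1,\dots,\mu_k$ are independent draws from a prior $\Gamma$ on $[0,1]$.

**Assumption 2.1 (1-regular prior).** There are constants $0<c_0\le C_0$ such that, for $\mu\sim\Gamma$ and all $\epsilon\in[0,1]$,
$$c_0\epsilon\le \mathbb P(\mu>1-\epsilon)\le \mathbb P(\mu\ge 1-\epsilon)\le C_0\epsilon .$$

Taking $\epsilon=1$ shows that $C_0\ge1$. Theorems 4.1 and 4.2 use only the leftmost inequality.

**Rewards.** For each $\mu\in[0,1]$, let $P_\mu$ be a distribution with mean $\mu$. Given the means, draw independent variables $X_{i,n}\sim P_{\mu_i}$ for $i\in[k]$ and $n\ge1$. The $n$th pull of arm $i$ returns $X_{i,n}$. We write $a_t$ for the arm pulled in period $t$ and $Y_t$ for its reward. Conditionally on the means, the past, and $a_t$, the reward $Y_t$ has law $P_{\mu_{a_t}}$.

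**Assumption 2.2 (1-subgaussian rewards).** If $X\sim P_\mu$, then $\mathbb E\, e^{\lambda(X-\mu)}\le e^{\lambda^2/2}$ for all real $\lambda$.

**Policies.** A policy selects $a_t$ from the past actions and rewards, possibly using independent randomness. We study two policies.

- *Greedy* takes $a_t=t$ for $t\le k$. In later periods it takes an arm whose observed rewards have the largest average, with any tie-breaking rule.
- *SS-Greedy* with parameter $m\le k$ runs Greedy on a uniformly random set of $m$ arms.

**Goal.** Let $\mu^*=\max_i\mu_i$. The Bayesian regret of a policy $\pi$, and its regret against the value $1$, are
$$\mathrm{BR}_{T,k}(\pi)=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{a_t}),\qquad \widetilde{\mathrm{BR}}_{T,k}(\pi)=\mathbb E\sum_{t=1}^T(1-\mu_{a_t})=\mathbb E\sum_{t=1}^T(1-Y_t).$$
The means lie in $[0,1]$, and subsampled means are again independent draws from $\Gamma$. Hence
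$$\mathrm{BR}_{T,k}(\pi)\le\widetilde{\mathrm{BR}}_{T,k}(\pi)\le T,\qquad \widetilde{\mathrm{BR}}_{T,k}(\text{SS-Greedy})=\widetilde{\mathrm{BR}}_{T,m}(\text{Greedy}).\tag{2.1}$$
A bound on $\widetilde{\mathrm{BR}}_{T,k}(\text{Greedy})$ thus bounds the Bayesian regret of Greedy and, with $m$ in place of $k$, that of SS-Greedy.

## 3. Lower Bound

The benchmark is the $\Omega(\min(\sqrt T,k))$ bound of Bayati et al. (2020, §3). Our upper bounds do not use it. We include it so that the claim of optimality is self-contained.

**Theorem 3.1.** *Let Assumption 2.1 hold and put $a=4C_0/c_0$. If $T,k\ge a^2$, then every policy $\pi$ satisfies*
$$\mathrm{BR}_{T,k}(\pi)\ge\frac{1}{4C_0}\min\left(\sqrt T,\ \frac ka\right).$$

The proof, in Appendix A, follows the same dichotomy as the original. A policy that tries many arms pays for their first pulls, and a policy that tries few is unlikely to meet a very good one.

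## 4. Regret of the Greedy Algorithm

We state the two basic inequalities in §4.1, and apply them to bounded rewards in §4.2 and to subgaussian rewards in §4.3. In §4.4 we recover the three original bounds in their exact form.

### 4.1. A General Upper Bound

Define the floor of arm $i$, and the highest floor, by
$$L_i=\min_{1\le n\le T}\frac{X_{i,1}+\dots+X_{i,n}}{n},\qquad L=\max_{i\in[k]}L_i .$$
The floors depend only on the table $(X_{i,n})$ and not on the policy, so they are i.i.d. The first lemma contains everything we use about the choices Greedy makes.

**Lemma 4.1 (Reward accounting).** *Let $k\le T$, and let $Z_i$ be the last reward that Greedy collects from arm $i$. On every sample path,*
$$\sum_{t=1}^T(1-Y_t)\le (T-k)(1-L)+\sum_{i=1}^k(1-Z_i).$$

The second lemma shows that a floor has a fair chance of being high. The prior enters through the convex, nonincreasing function
$$\phi(\theta)=\mathbb E_{\mu\sim\Gamma}\,(\mu-\theta)^+,\qquad\theta\in\mathbb R .$$
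Under Assumption 2.1,
$$\phi(1-x)=\int_0^x\mathbb P(\mu>1-\epsilon)\,d\epsilon\ \ge\ \frac{c_0x^2}{2}\qquad\text{for }0\le x\le1.\tag{4.1}$$

**Lemma 4.2 (Maximal ergodic inequality).** *If $\mathbb E|X_{1,1}|<\infty$, then for every real $\theta$,*
$$\phi(\theta)\le\mathbb E\big[(X_{1,1}-\theta)\,\mathbf 1(L_1>\theta)\big].$$

The two lemmas are proved in Appendices B.1 and B.2.

### 4.2. Optimal Regret for Bounded Rewards

When rewards are at most $1$, Lemma 4.2 gives $\mathbb P(L_1>\theta)\ge\phi(\theta)/(1-\theta)$ for $\theta<1$. One integration then yields the following theorem, proved in Appendix B.3.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let every $P_\mu$ be supported in $[0,1]$. For all $T,k\ge1$,*
$$\widetilde{\mathrm{BR}}_{T,k}(\text{Greedy})\le k+\frac{2T}{c_0k}.$$
*Consequently, if $k\ge\sqrt T$, SS-Greedy with $m=\lceil\sqrt T\rceil$ has Bayesian regret at most $1+(1+2/c_0)\sqrt T$.*

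By Theorem 3.1, SS-Greedy is therefore optimal up to a constant factor when $k\ge\sqrt T$, and so is Greedy when $k=\Theta(\sqrt T)$. Bernoulli rewards are a special case.

### 4.3. Sublinear Regret for Unbounded Rewards

For subgaussian rewards, we bound the factor $X_{1,1}-\theta$ in Lemma 4.2 by the range of the reward table, which is of order $\sqrt{\log T}$. The result is proved in Appendix B.4.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, and put $\rho=1+4\sqrt{\log T}$. For $1\le k<T$,*
$$\widetilde{\mathrm{BR}}_{T,k}(\text{Greedy})\le T\sqrt{\frac{2\rho}{c_0k}}+k\left(1+\sqrt{2\log(T/k)}\right).$$
*Consequently, SS-Greedy with $m=\Theta(T^{2/3})$ has Bayesian regret $O(T^{2/3}\sqrt{\log T})$.*

For $k\ge T$, (2.1) already bounds the regret by $k$.

### 4.4. Upward-Looking Rewards and the Original Bounds

Bayati et al. obtain the exponent $3/4$ for SS-Greedy with general subgaussian rewards, and reach $2/3$ under an additional condition. They call $P_\mu$ *upward-looking* with parameter $p_0>0$ if, for every $\theta<\mu$ and $X\sim P_\mu$, at least one of the following holds:

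- the random walk started at $0$ with steps distributed as $X-\theta$ first leaves $[0,1)$ upward with probability at least $p_0$;
- $\mathbb E(X-\theta)^+\ge p_0$.

The family is *uniformly upward-looking* with parameters $(p_0,\delta_0)$ if this holds for all $\mu\ge1-\delta_0$. Theorem 4.2 makes the condition unnecessary. We recall it only to state their three theorems, which share a common form.

**Corollary 4.1 (The bounds of Bayati et al. 2020, §4).** *Let Assumptions 2.1 and 2.2 hold, let $T\ge2$, and put $C_1=(1-e^{-1})/2$. Define $\delta$ in any of the following ways:*

*(a) $\delta=5\log T/(c_0k)$, for Bernoulli rewards;*

*(b) $\delta=\big(2e\log T/(c_0k)\big)^{1/3}$, for general 1-subgaussian rewards;*

*(c) $\delta=\big(4e\log T/(c_0p_0k)\big)^{1/2}$, for uniformly upward-looking rewards.*

*If $\delta\le1$, then*
$$\mathrm{BR}_{T,k}(\text{Greedy})\le1+3T\delta+\frac{3C_0k}{C_1}\left(5+\log\frac1\delta\right).$$
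*The same holds for SS-Greedy, with $m$ replacing $k$ in $\delta$ and on the right side.*

The original hypotheses on $k$ amount to $\delta\le1/6$, $\delta\le1/3$, and $\delta\le\min(1/20,\delta_0)$, respectively, so all three theorems are covered in full. The corollary is a numerical comparison with Theorems 4.1 and 4.2, carried out in Appendix B.5.

## 5. Generalizations

Theorems 4.1 and 4.2 use the prior only through (4.1), so other tail exponents need no new argument. The details are in Appendix D.

**Theorem 5.1.** *Let $\beta>0$, and suppose that $\mathbb P(\mu>1-\epsilon)\ge c_0\epsilon^\beta$ for all $\epsilon\in[0,1]$.*

*(a) If rewards lie in $[0,1]$, then with $g_\beta=\int_0^\infty e^{-s^\beta}ds$,*
$$\widetilde{\mathrm{BR}}_{T,k}(\text{Greedy})\le k+g_\beta\,T\left(\frac{\beta+1}{c_0k}\right)^{1/\beta}.$$

*(b) If Assumption 2.2 holds and $k<T$, then with $\rho$ as in Theorem 4.2,*
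$$\widetilde{\mathrm{BR}}_{T,k}(\text{Greedy})\le T\left(\frac{(\beta+1)\rho}{c_0k}\right)^{1/(\beta+1)}+k\left(1+\sqrt{2\log(T/k)}\right).$$

In case (a), SS-Greedy with $m=\Theta(T^{\beta/(\beta+1)})$ has regret $O(T^{\beta/(\beta+1)})$. For every $\beta$, this matches the lower bound that Bayati et al. (2020, §6) give for $\beta$-regular priors. When $\beta<1$, their upper bound for Bernoulli rewards is $\tilde O(\sqrt T)$. In case (b), the choice $m=\Theta(T^{(\beta+1)/(\beta+2)})$ gives regret $\tilde O(T^{(\beta+1)/(\beta+2)})$.

## 6. Conclusion

With many arms, Greedy earns the highest of $k$ independent floors, at a cost of one pull per arm. Together with the maximal ergodic inequality, this fact gives the three main regret bounds of Bayati et al. (2020) in a stronger form. Their intermediate lemmas are bypassed, and we have not revisited their separate results on UCB and on the sequential greedy policy. Lemma 4.1 depends on each arm being scored by the average of its own rewards. Whether it has an analogue for contextual bandits is a question we leave open.

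## Appendix A. Proofs of §3

*Proof of Theorem 3.1.* Put $u=\min(\sqrt T,k/a)$, so that $u\ge a$. Let $I_i$ indicate that arm $i$ is ever pulled, and let $J=\sum_i\mathbb E I_i\ge1$. The policy observes nothing from arm $i$ before first pulling it. Thus $I_i$ is determined by the other arms' rewards and the policy's own randomness, and is independent of $\mu_i$.

Let $\nu$ be the largest mean among the pulled arms. A union bound gives $\mathbb P(\nu\ge1-x)\le C_0Jx$. Integrating tail probabilities,
$$\mathbb E[1-\nu]\ge\int_0^1(1-C_0Jx)^+dx=\frac1{2C_0J},\qquad \mathbb E[1-\mu_i]\ge\frac1{2C_0},$$
$$\mathbb E[1-\mu^*]\le\int_0^1(1-c_0x)^k\,dx\le\frac1{c_0k}.$$

If $J\le u$, we use that every period costs at least $\mu^*-\nu$. Since $c_0k\ge4C_0u$ and $T\ge u^2$,
$$\mathrm{BR}_{T,k}(\pi)\ge T\left(\frac1{2C_0u}-\frac1{c_0k}\right)\ge\frac{T}{4C_0u}\ge\frac u{4C_0}.$$
If $J>u$, we count only first pulls. Since $u\ge4C_0/c_0$,
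$$\mathrm{BR}_{T,k}(\pi)\ge\sum_i\mathbb E\big[I_i(1-\mu_i)\big]-k\,\mathbb E[1-\mu^*]\ge\frac{u}{2C_0}-\frac1{c_0}\ge\frac u{4C_0}.\qquad\square$$

## Appendix B. Proofs of §4

### B.1. Proof of Lemma 4.1

In every period $t>k$, an arm with the highest floor has empirical mean at least $L$. Hence so does the arm that Greedy chooses. Let $N_i\ge1$ be the total number of pulls of arm $i$. If $N_i\ge2$, this observation, applied just before the last pull of arm $i$, gives
$$X_{i,1}+\dots+X_{i,N_i-1}\ge(N_i-1)L .$$
If $N_i=1$, both sides are zero. Summing over $i$ gives $\sum_tY_t-\sum_iZ_i\ge(T-k)L$, which rearranges to the claim. $\square$

### B.2. Proof of Lemma 4.2

Put $\xi_n=X_{1,n}-\theta$ and
$$W=\min_{1\le n\le T}(\xi_1+\dots+\xi_n),\qquad W'=\min_{1\le n\le T}(\xi_2+\dots+\xi_{n+1}).$$
Splitting off the first term of each sum gives $W\ge\xi_1+\min(0,W')$. Given $\mu_1$, the variables $W$ and $W'$ are integrable and have the same law. Therefore
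$$\mathbb E[W^+\mid\mu_1]=\mathbb E[\,W-\min(0,W')\mid\mu_1]\ge\mu_1-\theta .$$
The left side is also nonnegative, so $\mathbb E W^+\ge\phi(\theta)$. Finally, $W\le\xi_1$, and $W>0$ exactly when $L_1>\theta$. Thus $W^+\le\xi_1\mathbf 1(L_1>\theta)$. $\square$

### B.3. Proof of Theorem 4.1

By (2.1) we may assume $k\le T$. For $0<x\le1$, (4.1), Lemma 4.2, and $X_{1,1}\le1$ give
$$\frac{c_0x^2}2\le\phi(1-x)\le x\,\mathbb P(L_1>1-x).$$
The floors are independent and lie in $[0,1]$, so
$$\mathbb E[1-L]=\int_0^1\mathbb P(L_1\le1-x)^k\,dx\le\int_0^\infty e^{-c_0kx/2}\,dx=\frac2{c_0k}.$$
Now take expectations in Lemma 4.1 and use $Z_i\ge0$. The statement about SS-Greedy follows from (2.1). $\square$

### B.4. Proof of Theorem 4.2

Put $x=\sqrt{2\rho/(c_0k)}$. By (2.1) we may assume $x\le1$. We bound the expectations of the two terms in Lemma 4.1.

**The highest floor.** For the analysis only, add an independent arm $k+1$, generated like the others and never pulled. As before, $L$ is the highest floor among the first $k$ arms. Let $V$ be the largest entry minus the smallest entry of the table $(X_{i,n})_{i\le k+1,\,n\le T}$. Apply Lemma C.1 with $r=1$ to the variables $X_{i,n}-\mu_i$ and to their negatives. Since the means lie in $[0,1]$ and $k+1\le T$,
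$$\mathbb EV\le1+2\sqrt{2\log((k+1)T)}\le\rho .$$
We claim that
$$\phi(\mathbb EL)\le\mathbb E\,\phi(L)\le\mathbb E\big[(X_{k+1,1}-L)\mathbf 1(L_{k+1}>L)\big]\le\mathbb E\big[V\,\mathbf 1(L_{k+1}>L)\big]\le\frac{\mathbb EV}{k+1}.\tag{B.1}$$
The first step is Jensen's inequality. The second is Lemma 4.2 for arm $k+1$, applied conditionally on $L$, which is independent of that arm. The third holds because $L$ is an average of entries of the table. For the fourth, let $A_i$ be the event that arm $i$ has a strictly higher floor than the other $k$ arms, so that $A_{k+1}=\{L_{k+1}>L\}$. These $k+1$ events are disjoint, and by symmetry $\mathbb E[V\mathbf 1(A_i)]$ does not depend on $i$.

By (B.1) and (4.1),
$$\phi(\mathbb EL)<\frac\rho k=\frac{c_0x^2}{2}\le\phi(1-x).$$
As $\phi$ is nonincreasing, $\mathbb EL>1-x$. Hence $(T-k)\,\mathbb E[1-L]\le Tx$.

**The last rewards.** Each variable $\mu_{a_t}-Y_t$ is 1-subgaussian conditionally on the means, the past, and $a_t$, and so also unconditionally. Let $I\subseteq[T]$ consist of the $k$ periods in which an arm is pulled for the last time. Lemma C.1 with $r=k$ gives
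$$\mathbb E\sum_{i=1}^k(1-Z_i)\le k+\mathbb E\sum_{t\in I}(\mu_{a_t}-Y_t)\le k+k\sqrt{2\log(T/k)} .$$
Adding the two bounds proves the inequality. The statement about SS-Greedy follows from (2.1). $\square$

### B.5. Proof of Corollary 4.1

Since $3C_0/C_1\ge1$ and $\delta\le1$, it suffices by (2.1) to show that
$$\widetilde{\mathrm{BR}}_{T,k}(\text{Greedy})\le3T\delta+k\left(1+\log\frac1\delta\right).\tag{B.2}$$
This is trivial for $k\ge T$, so let $k<T$. In case (a) it follows from Theorem 4.1, because $2/(c_0k)\le\delta$.

In case (c) we have $p_0\le1$. Indeed, take $\mu=1$ and $\theta=1/2$ in the definition. The first alternative bounds $p_0$ by a probability. The second gives $p_0\le\frac12+\frac12\mathbb E|X-\mu|\le1$, since a 1-subgaussian variable has variance at most $1$.

It follows that $c_0k\delta^2\ge2e\log T$ in case (c). The same holds in case (b), because $\delta^2\ge\delta^3$. Also $\rho\le4e\log T$ for $T\ge2$. So the first term in Theorem 4.2 is at most $2T\delta$. For the second term, the inequalities $\sqrt{2y}\le y+\frac12$ and $\log z\le z-1$ give
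$$k\left(1+\sqrt{2\log(T/k)}\right)\le k\left(\frac32+\log\frac1\delta+\log\frac{T\delta}k\right)\le k\left(\frac12+\log\frac1\delta\right)+T\delta .$$
Adding the two terms gives (B.2). $\square$

## Appendix C. A Useful Lemma

**Lemma C.1.** *Let $\xi_1,\dots,\xi_n$ satisfy $\mathbb E\,e^{\lambda\xi_j}\le e^{\lambda^2/2}$ for all $\lambda>0$, and let $I\subseteq[n]$ be a random set of fixed size $r\ge1$. No independence is assumed. Then $\bar\xi=\frac1r\sum_{j\in I}\xi_j$ satisfies $\mathbb E\bar\xi\le\sqrt{2\log(n/r)}$.*

*Proof.* For $\lambda>0$, convexity of the exponential gives
$$e^{\lambda\mathbb E\bar\xi}\le\mathbb E\,e^{\lambda\bar\xi}\le\mathbb E\,\frac1r\sum_{j\in I}e^{\lambda\xi_j}\le\frac1r\sum_{j=1}^n\mathbb E\,e^{\lambda\xi_j}\le\frac nr\,e^{\lambda^2/2}.$$
Thus $\mathbb E\bar\xi\le\lambda^{-1}\log(n/r)+\lambda/2$. Take the infimum over $\lambda>0$. $\square$

## Appendix D. Proofs of §5

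*Proof of Theorem 5.1.* The integral in (4.1) now gives $\phi(1-x)\ge c_0x^{\beta+1}/(\beta+1)$ for $0\le x\le1$.

For (a), the argument of Appendix B.3 gives $\mathbb P(L_1>1-x)\ge c_0x^\beta/(\beta+1)$. Hence
$$\mathbb E[1-L]\le\int_0^\infty\exp\left(-\frac{c_0kx^\beta}{\beta+1}\right)dx=g_\beta\left(\frac{\beta+1}{c_0k}\right)^{1/\beta},$$
and Lemma 4.1 concludes as before.

For (b), repeat Appendix B.4 with $x=\big((\beta+1)\rho/(c_0k)\big)^{1/(\beta+1)}$. That proof uses the regularity of the prior only to obtain $\phi(1-x)\ge\rho/k$ when $x\le1$, which holds for this choice. $\square$
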